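# The Sample Complexity of Support Vector Machines with the Best Possible Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David, Eiron and Simon showed that most concept classes of constant VC dimension have no embedding in half spaces with small dimension or large margin. This defeats two generalization bounds, but it does not tell us how many examples a kernel method needs. We determine that number for typical classes.

For almost all classes of VC dimension at most $d$ with $n$ concepts and $n$ instances, it is $n^{1-2/d\pm O(1/d^2)}$. Dimension and margin bounds ask for $n^{1-1/d\pm O(1/d^2)}$ examples. For the Zarankiewicz families of known density we find the exact exponent. The lower bounds hold for every learner that outputs a kernel expansion over its sample. The upper bounds hold for every class in the family and every distribution, and are attained by the ordinary hard-margin support vector machine with a random kernel. For random classes a single fixed kernel attains the optimal exponent.

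The main tool is a simulation theorem: with a suitable kernel, the support vector machine runs a gradient method whose features depend on the data.

**Keywords:** Concept Learning, Support Vector Machines, Embeddings in Half Spaces, Sample Complexity

## 1. Introduction

A support vector machine (SVM) embeds the instances in a Euclidean space and returns the separating hyper-plane of largest margin. It is guaranteed to generalize if the dimension is small or the margin is large. Ben-David et al. (2002) proved that, for most classes of constant VC dimension, no embedding has either property. Alon et al. (2016) sharpened the result: for $n\times n$ classes of VC dimension $d$, the required dimension is close to $n^{1-1/d}$.

These theorems concern guarantees. Ben-David et al. expected that other generalization bounds would fail as well, and they interpreted their results as evidence of real over-fitting. They also asked whether another parameter, such as the number of support vectors, might escape their argument. Both issues come down to one question:

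> Given a concept class and a free choice of kernel, how many examples does a kernel method need in order to learn the class under every distribution?

A second question concerns the algorithm:

> Can the SVM itself achieve this number, even when it is far below every dimension and margin bound?

We answer both for typical classes. The table lists the results for $n\times n$ classes, up to logarithmic factors. The last column is a lower bound for all kernel methods and an upper bound for the SVM.

| Almost all classes | Best dimension or $1/\text{margin}^2$ | Examples needed |
|---|---|---|
| with no positive $s\times r$ block, where $s>(r-1)!$ | $n^{1-1/r}$ | $n^{1-2/r}$ |
| of VC dimension at most $d$ | $n^{1-1/d\pm O(1/d^2)}$ | $n^{1-2/d\pm O(1/d^2)}$ |
| drawn with density $n^{-\delta}$, where $0<\delta<1/2$ | $n^{1-\delta}$ | $n^{1-2\delta}$ |

In Section 3 we prove the lower bounds by counting the classes that kernel methods can learn. Empirical risk minimization learns each class in the table from a constant number of examples, so the over-fitting is real. No valid generalization bound, based on sparsity or on anything else, can avoid it.

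In Section 4 we prove the simulation theorem. It lets the SVM work with a separate embedding for each sample point.

In Section 5 we derive the upper bounds. In particular, the SVM learns *every* class of $m$ concepts and VC dimension $d$ from about $m^{(1-1/d)^2}$ examples. For typical classes, dimension and margin therefore overstate its sample complexity by a polynomial factor. We also show that every maximum class of VC dimension two is learned from $O(\log^3 n)$ examples, although some of these classes need dimension about $\sqrt n$.

The closest earlier work is that of Kamath et al. (2020), from whom we take the use of random kernels. They show that probabilistic versions of dimension and margin capture what the usual bounds can guarantee, and they ask whether these also capture actual learning. Their lower bounds on actual learning use a fixed distribution and stay bounded when the VC dimension does. The square-loss bounds of Warmuth and Vishwanathan (2005), Allen-Zhu and Li (2019) and Hsu (2025) use many orthogonal targets, which forces the VC dimension to grow. Bindua et al. (2026) extend the dimension bounds to embeddings with constant error. In the positive direction, Muthukumar et al. (2021) show that the SVM can generalize without a margin explanation under particular Gaussian distributions. Patel (2026) separates dimension from distribution-free learning with statistical queries. The sparsity question goes back to a report of Ben-David (2001), which we have not seen.

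Our kernels depend on the class and the sample size, and they are very badly conditioned. They establish what the SVM can do and are not meant for numerical use.

## 2. Definitions

We first describe the classes, then the learners, and finally the known results that we use. The letter $C$ denotes a constant whose value may change, and $y_+=\max(y,0)$. We set $\operatorname{sgn}0=-1$.

### 2.1 Concept Classes

A class of $m$ concepts over a domain $X$ of size $n$ is an $m\times n$ matrix $F$ with entries $\pm1$. Its rows are functions $f:X\to\{\pm1\}$. We write $\mathcal V(m,n,d)$ for the matrices of VC dimension at most $d$. We write $\mathcal Z(m,n,s,r)$ for the *Zarankiewicz family* of matrices with no all-positive submatrix of $s$ rows and $r$ columns. Its members have VC dimension bounded in terms of $s$ and $r$. "Almost all" means all but a fraction that tends to zero as $n$ grows.

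### 2.2 Kernel Machines and Their Sample Complexity

**Definition 1** *A kernel machine with sample size $t$ draws a function $K:X\times X\to\mathbb R$ from a finitely supported distribution, independently of the data. Given labeled examples $x_1,\dots,x_t$, it outputs $\operatorname{sgn}h$, where*
$$h(x)=b+\sum_{i=1}^t\beta_iK(x_i,x).$$
*The coefficients may depend on $K$ and on the labeled sample in any way. The machine learns $F$ if, for every row $f$ and every distribution $\mu$ on $X$, its expected error under $\mu$ is at most $1/4$ when the examples are drawn independently from $\mu$ and labeled by $f$. We write $\operatorname{ker}(F)$ for the least $t\geq 1$ for which some kernel machine learns $F$.*

The function $K$ need not be symmetric or positive definite. The definition covers SVMs, kernel perceptrons, kernel ridge regression and Parzen windows.

Now let $K(x,x')=\langle\Psi(x),\Psi(x')\rangle$ be positive definite, and let $S$ be the set of sampled instances. The *SVM* minimizes $\|w\|$ subject to $f(x)h(x)\ge1$ on $S$, where $h(x)=\langle w,\Psi(x)\rangle+b$. The bias $b$ is either fixed at zero or free. If it is free and all labels agree, we let $b$ be the common label.

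**Definition 2** *We write $\operatorname{svm}(F)$ for the least $t\geq1$ for which some random positive definite kernel makes both versions of the SVM learn $F$.*

By the representer theorem, $\operatorname{ker}(F)\le\operatorname{svm}(F)$. We compare these numbers with a generous notion of embedding, due to Kamath et al. (2020).

**Definition 3** *We write $\dim(F)$ for the least $D$ for which there is a random map $X\to\mathbb R^D$ such that, for every row $f$ and every $\mu$, the best homogeneous half space has expected error at most $1/4$.*

An exact embedding in $D$-dimensional half spaces gives $\dim(F)\le D+1$. An embedding with margin $\gamma$ gives $\dim(F)=O(1/\gamma^2)$ by random projection. A lower bound on $\dim(F)$ thus limits both parameters.

### 2.3 Tools from the Literature

The norm $\gamma_2(A)$ of a real matrix is the least value of $\max_i\|v_i\|$ over all factorizations $A_{ij}=\langle v_i,\varphi_j\rangle$ with $\|\varphi_j\|\le1$. It is at most the largest Euclidean norm of a row, and likewise of a column. A sign matrix has an embedding with margin $1/\gamma_2(F)$, so $\dim(F)=O(\gamma_2(F)^2)$.

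We use four standard facts.

- **Sign patterns** (Warren, 1968; Pollack and Roy, 1993). Any $M$ real polynomials of degree at most two in $v$ variables take at most $(CM)^v$ sign patterns.
- **Forbidden blocks** (Kővári et al., 1954). A matrix in $\mathcal Z(m,n,s,r)$ has at most $s\,n\,m^{1-1/r}+rm$ positive entries.
- **Covering** (Haussler, 1995). For $1\le k\le n$, a matrix in $\mathcal V(m,n,d)$ has $O_d((n/k)^d)$ rows such that every row is within Hamming distance $k$ of one of them.
- **Ordering** (Chazelle and Welzl, 1989, combined with Haussler's packing bound). The rows of a matrix in $\mathcal V(m,n,d)$ can be ordered so that each column changes sign $O_d(m^{1-1/d}\log(2mn))$ times.

## 3. A Lower Bound on the Number of Examples Needed by Kernel Machines

We follow Ben-David et al. (2002) in comparing the number of easy matrices with the number of all matrices. A direct count fails, because a kernel has $n^2$ parameters, as many as a square matrix has entries. We show that a few random rows of the kernel serve all concepts at once. The argument uses boosting (Freund and Schapire, 1997) with distributions that are kept spread out, as in smooth boosting (Servedio, 2003).

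**Theorem 4** *Let $m,n\ge2$ and $t,D\ge1$. The number of $m\times n$ matrices with $\operatorname{ker}(F)\le t$ is at most*
$$2^{C(n\sqrt{mt}+mt)\log^2(mn)}.$$
*The number with $\dim(F)\le D$ is at most $2^{C(m+n)D\log^2(mn)}$.*

**Proof** We may assume $t\le\min(m,n)$, since otherwise the first bound exceeds $2^{mn}$. Put
$$k=\lceil n\sqrt{t/m}\,\rceil,\qquad \rho=\lceil24tn/k\rceil .$$
Call an $m\times n$ sign matrix *simple* if there is a real $\rho\times n$ matrix $V$ such that each row is the sign of a constant plus a linear combination of at most $t$ rows of $V$. There are at most $(\rho+1)^{mt}$ ways to choose the rows used. Once they are chosen, the entries are signs of quadratic polynomials in $\rho n+m(t+1)$ variables. Hence there are at most $2^{C(\rho n+mt)\log(mn)}$ simple matrices.

Suppose that $\operatorname{ker}(F)\le t$. Give every entry of $F$ weight 1, and repeat the following round.

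Draw the machine's kernel $K$ and independent uniform points $z_1,\dots,z_\rho\in X$. These are shared by all rows. Consider a row $f$ of total weight $W$. Discard its entries of weight greater than $W/k$ by setting their weights to zero. There are fewer than $k$ of them. If the remaining weight is at most $W/2$, let $g_f$ be the constant 1.

Otherwise, normalize the remaining weights to a distribution $\mu$, so that $\mu(x)\le2/k$ for all $x$. Accept each $z_j$ independently with probability $k\mu(z_j)/2$. Each trial succeeds with probability $k/(2n)$, and the accepted points are independent draws from $\mu$. By Markov's inequality for the waiting time, fewer than $t$ points are accepted with probability at most $1/12$. In that case let $g_f$ be the constant 1. Otherwise let $g_f$ be the output of the machine on the first $t$ accepted points. The expected error of $g_f$ under $\mu$ is at most $1/4+1/12=1/3$.

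The rows $g_f$ form a simple matrix, with $V_{jx}=K(z_j,x)$. Multiply the weight of an entry by $\sqrt2$ if this matrix gets it wrong, and by $1/\sqrt2$ otherwise. In every case the expected new weight of row $f$ is at most $(2\sqrt2/3)W$. Fix an outcome in which the total weight is multiplied by at most $2\sqrt2/3<1$. This ends the round.

After $L=O(\log(mn))$ rounds the total weight is below 1. Every entry that was never discarded is then correct in a strict majority of the rounds. So $F$ is determined by $L$ simple matrices and at most $kL$ corrections per row. The logarithm of the number of possibilities is
$$O\big((\rho n+mt+mk)\log^2(mn)\big),$$
and both $\rho n$ and $mk$ are $O(n\sqrt{mt}+mt)$.

For the second statement, run the same rounds without discarding entries. Draw one embedding per round, and let $g_f$ be the best half space for the current weights of row $f$. Each round yields the sign pattern of a matrix of rank at most $D$, and there are at most $(Cmn)^{(m+n)D}$ of these. ■

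For deterministic embeddings, a count like the second one appears in Bindua et al. (2026). Taking $m=n$ gives the form of the theorem that we will mostly use.

**Corollary 5** *Fix $0<\delta\le1/2$. In any family of $2^{\Omega(n^{2-\delta})}$ matrices of size $n\times n$, almost all members satisfy*
$$\operatorname{ker}(F)=\Omega\!\left(\frac{n^{1-2\delta}}{\log^4n}\right)\qquad\text{and}\qquad\dim(F)=\Omega\!\left(\frac{n^{1-\delta}}{\log^2n}\right).$$

The two exponents differ. The rest of the paper shows that the difference is real.

## 4. Upper Bounds on the Error of the Support Vector Machine

We first show that the SVM can imitate a one-pass rule with arbitrary pairwise weights. We then choose the weights so that this rule performs gradient descent, and finally we give a combinatorial condition under which the descent succeeds. Throughout, $t$ is the sample size and $N=t+1$.

### 4.1 The SVM as a One-Pass Rule

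A *one-pass rule* consists of a linear order on $X$ and arbitrary real numbers $B(z,x)$ for $z<x$. Given a labeling $f$, a set $S\subseteq X$ and a number $b\in\{-1,0,1\}$, it computes, in increasing order,
$$P(x)=b+\sum_{z\in S,\ z<x}a_zB(z,x),\qquad a_x=f(x)\big(1-f(x)P(x)\big)_+ . \tag{1}$$
Let $M(f,S,b)$ be the number of $x\in S$ with $f(x)P(x)\le0$. Recursion (1) is the passive-aggressive update of Crammer et al. (2006), except that $B$ need not come from a kernel.

**Lemma 6** *For every finitely supported distribution over one-pass rules there is a random positive definite kernel with the following property. For all $f$ and $\mu$, the expected error of either version of the SVM is at most*
$$\frac1N\sum_{b\in\{-1,0,1\}}\mathbb E\,M(f,S,b),$$
*where $S$ is the set of instances seen in $N$ independent draws from $\mu$.*

**Proof** Fix a rule and identify the ordered domain with $\{1,\dots,n\}$. Put $B(x,x)=1$. For $\tau>0$ define a symmetric matrix by
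$$K(z,x)=\tau^{-z}B(z,x)\qquad(z\le x).$$
After normalization to unit diagonal, its off-diagonal entries are $\tau^{(x-z)/2}B(z,x)$. So $K$ is positive definite for small $\tau$.

Train the SVM on a nonempty set $S$, and write its coefficients as $\beta_z=\tau^z\alpha_z$. With $\alpha_x=0$ outside $S$, its output is $h(x)=\alpha_x+Q(x)$, where
$$Q(x)=b+\sum_{z\in S,\ z<x}\alpha_zB(z,x)+O(\tau\|\alpha\|_\infty).$$
Constants in this proof may depend on the rule. The optimality conditions say that, for $x\in S$, we have $f(x)\alpha_x\ge0$ and $f(x)h(x)\ge1$, with equality in at least one of the two. Equivalently,
$$\alpha_x=f(x)\big(1-f(x)Q(x)\big)_+ . \tag{2}$$
Induction along the order gives $\|\alpha\|_\infty=O(1+|b|+\tau\|\alpha\|_\infty)$. Hence $\|\alpha\|_\infty=O(1+|b|)$ for small $\tau$.

We claim that a free bias satisfies $b=f(\min S)+O(\tau)$. This holds by convention if $\alpha=0$. Otherwise let $z$ be the first point with $\alpha_z\ne0$. The additional optimality condition $\sum_x\beta_x=0$ gives $\alpha_z=O(\tau\|\alpha\|_\infty)$. Thus $h(x)=b+O(\tau(1+|b|))$ for all $x\le z$. Since $h(z)=f(z)$, we obtain $b=f(z)+O(\tau)$. The constraint at $\min S$ then forces $f(\min S)=f(z)$, which proves the claim.

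In both versions, therefore, $\alpha$ stays bounded and $b$ tends to an element of $\{-1,0,1\}$ as $\tau\to0$. Comparing (2) with (1) along the order gives $\alpha_z\to a_z$ on $S$ and $h(x)\to P(x)$ outside $S$. There are finitely many triples $(f,S,x)$. We can thus fix $\tau$ so that, for all of them, the SVM classifies $x\notin S$ correctly whenever $f(x)P(x)>0$ for all three values of $b$.

Now draw $N$ examples and leave out each in turn. The expected error equals the expected fraction of left-out examples that are misclassified. An instance that occurs twice is never misclassified. For any other instance $x$, the training set is $S\setminus\{x\}$, and $P(x)$ is the same for $S\setminus\{x\}$ as for $S$. An error at $x$ is therefore counted by some $M(f,S,b)$. ■

### 4.2 A Separate Embedding for Each Sample Point

Suppose that each $z\in X$ has its own map $\varphi_z$ from $X$ to the unit ball of a finite-dimensional Euclidean space. A sample $S$ then offers the predictors
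$$H_v(x)=\sum_{z\in S}\langle v_z,\varphi_z(x)\rangle .$$
These are vector-valued versions of the landmark expansions of Balcan et al. (2008). Let $\ell_x(y)=\frac12(1-f(x)y)_+^2$. For a parameter $J\ge2$, put
$$\Lambda(f,S)=\min_v\Big\{\frac1N\sum_{x\in S}\ell_x(H_v(x))+J^2\sum_{z\in S}\|v_z\|^2\Big\}.$$
The next theorem says that the SVM competes with these predictors, although its kernel is drawn before the sample is seen.

**Theorem 7** *For all $(\varphi_z)$, $t$ and $J$ there is a random positive definite kernel such that, for every $f:X\to\{\pm1\}$ and every $\mu$, the expected error of the SVM is at most*
$$C\big(1/J+\mathbb E\,\Lambda(f,S)\big).$$
*Here $C$ is an absolute constant and $S$ is as in Lemma 6.*

The proof uses some sample points to compute gradients and others to carry random features. It borrows random features inside a gradient method from Dai et al. (2014), and gradients taken at a running average from Cutkosky (2019).

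**Proof** Put
$$q=\frac1{Jn},\qquad\theta=\frac Jn,\qquad\eta=\frac JN .$$

*The random choices.* Perform $n$ independent steps. A step draws each point of $X$ with probability $q$, and draws nothing with the remaining probability. When a point is drawn for the first time, a fair coin makes it a *trainer* or a *landmark*. Points that are never drawn are *idle*. Order $X$ by the time of the first draw, with the idle points last. For each $z$ choose a vector $\xi_z$ of independent uniform signs, and put $\psi_z(x)=\langle\xi_z,\varphi_z(x)\rangle$.

*A gradient process.* Fix $f$, a set $S$ with $|S|\le N$, and $b\in\{-1,0,1\}$. Let $R_i$ be the set of points of $S$ not drawn in the first $i$ steps. Start with the function $h_0\equiv b$ and vectors $w_0^z=0$. In step $i$, first set
$$\bar h_i=b+\frac{h_{i-1}-b}{1+\theta},\qquad r_i(x)=-\ell_x'(\bar h_i(x))=f(x)\big(1-f(x)\bar h_i(x)\big)_+ .$$
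Then set $h_i=\bar h_i$ and $w_i^z=w_{i-1}^z$, with two exceptions.

- If the step draws a trainer $x\in R_{i-1}$, set $w_i^z=w_{i-1}^z+\eta\,r_i(x)\varphi_z(x)$ for all $z$.
- If it draws a landmark $z\in R_{i-1}$, set $h_i=\bar h_i+c_z\psi_z$, where $c_z=f(z)\big(f(z)\langle w_{i-1}^z,\xi_z\rangle\big)_+$.

The output of the process is $\hat h=\frac1n\sum_{i=1}^n\bar h_i$.

*The process as a one-pass rule.* Let $A$ be large. For a landmark $z$ first drawn in step $j$, define
$$\begin{aligned}
B(x,z)&=-A\eta\,\psi_z(x)&&\text{for an earlier trainer }x,\\
B(z,x)&=A^{-1}(1+\theta)^{j-i}\psi_z(x)&&\text{for a trainer }x\text{ first drawn in step }i>j,\\
B(z,x)&=(An)^{-1}\textstyle\sum_{i=j+1}^n(1+\theta)^{j-i}\psi_z(x)&&\text{for an idle point }x.
\end{aligned}$$
All other weights are zero. The rule does not depend on $f$, $S$ or $b$.

Let $A\to\infty$ in (1). Induction along the order shows that $a_x\to r_i(x)$ for a trainer $x\in S$ first drawn in step $i$, and that $a_z/A\to c_z$ for a landmark $z\in S$. Hence $P(x)\to\hat h(x)$ at idle points. There are finitely many cases, so we can fix $A$ such that $f(x)\hat h(x)>0$ always implies $f(x)P(x)>0$ at idle points.

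On average at most $N/J$ points of $S$ are drawn. Put $L_i=\sum_{x\in R_{i-1}}\ell_x(\bar h_i(x))$. Since $\ell_x$ is convex and is at least $1/2$ at a mistake,
$$\mathbb E\,M(f,S,b)\le\frac NJ+\frac2n\sum_{i=1}^n\mathbb E L_i. \tag{3}$$

*A potential function.* Let $v$ attain $\Lambda=\Lambda(f,S)$, put $u_z=16J^2v_z$, and define
$$\Phi_i=\sum_{x\in R_i}\ell_x(h_i(x))+\frac1{4\eta}\sum_{z\in R_i}\|w_i^z-u_z\|^2 .$$
Then $\Phi_0\le2N+64JN\Lambda$.

Condition on the first $i-1$ steps and on the vectors $\xi_z$ of the points drawn so far. Abbreviate $R=R_{i-1}$, $w^z=w^z_{i-1}$, $\bar h=\bar h_i$ and $r=r_i$. All terms of $\Phi_i$ are nonnegative, so we may bound it by summing over $R$ in place of $R_i$.

Put $\zeta=h_i-\bar h$. Regarded as a function of $\xi$, the coefficient $c_z$ satisfies
$$c_z(\xi)-c_z(-\xi)=\langle w^z,\xi\rangle,\qquad c_z(\xi)^2+c_z(-\xi)^2=\langle w^z,\xi\rangle^2 .$$
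Each $z\in R$ becomes a landmark in this step with probability $q/2$. Using the symmetry of $\xi$, the bound $\mathbb E\langle y,\xi\rangle^4\le3\|y\|^4$ and the Cauchy–Schwarz inequality, we get
$$\mathbb E\,\zeta(x)=\frac q4\sum_{z\in R}\langle w^z,\varphi_z(x)\rangle,\qquad\mathbb E\,\zeta(x)^2\le\frac{3q}4\sum_{z\in R}\|w^z\|^2. \tag{4}$$
The function $\ell_x$ is convex, its derivative is 1-Lipschitz, and $h_{i-1}-\bar h=\theta(\bar h-b)$. Therefore
$$\ell_x(h_i(x))\le\ell_x(h_{i-1}(x))+\theta r(x)(\bar h(x)-b)-r(x)\zeta(x)+\tfrac12\zeta(x)^2. \tag{5}$$
Each $x\in R$ becomes a trainer with probability $q/2$, and $\sum_{x\in R}r(x)^2=2L_i$. So the expected increase of the second part of the potential is at most
$$\frac q4\sum_{x,z\in R}r(x)\langle w^z-u_z,\varphi_z(x)\rangle+\frac{q\eta N}4L_i. \tag{6}$$
Sum (5) over $R$, take expectations using (4), and add (6). The terms that are linear in $w^z$ cancel. With
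$$H_i(x)=b+4\sum_{z\in R}\langle v_z,\varphi_z(x)\rangle$$
and $q\eta N=1/n$, what remains is
$$\mathbb E\,\Phi_i-\Phi_{i-1}\le\theta\sum_{x\in R}r(x)\big(\bar h(x)-H_i(x)\big)+\frac{L_i}{4n}+\frac{3qN}8\sum_{z\in R}\|w^z\|^2 .$$
By convexity the first sum is at most $L_i^*-L_i$, where $L_i^*=\sum_{x\in S}\ell_x(H_i(x))$. Also $\sum_{z\in R}\|w^z\|^2\le8\eta(\Phi_{i-1}+\Phi_0)$. Removing the conditioning gives
$$\mathbb E\,\Phi_i+\frac{J-1/4}n\,\mathbb E L_i\le\Big(1+\frac3n\Big)\mathbb E\,\Phi_{i-1}+\frac{3\Phi_0+J\,\mathbb E L_i^*}n. \tag{7}$$

*The comparison term.* The indicators of the events $z\in R$ are exchangeable and have nonpositive covariances. A linear combination of them therefore has variance at most the sum of its squared coefficients. So $H_i(x)$ has variance at most $16\sum_z\|v_z\|^2$. Its mean is $b+cH_v(x)$, where $c=4(1-q)^{i-1}\in[2,4]$. For such $c$ we have $\ell_x(b+cy)\le16\ell_x(y)$. Together with $\ell_x(y+y')\le2\ell_x(y)+y'^2$, this gives $\mathbb E L_i^*\le32N\Lambda$.

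Iterating (7) now yields
$$\frac{J-1/4}n\sum_{i=1}^n\mathbb E L_i\le e^3(4\Phi_0+32JN\Lambda)\le CN(1+J\Lambda).$$
By (3), $\mathbb E\,M(f,S,b)\le CN(1/J+\Lambda)$. Lemma 6 completes the proof. ■

### 4.3 A Combinatorial Criterion

To apply Theorem 7, we let each instance name a list of candidate concepts. Only the individual lists need large-margin embeddings.

**Definition 8** *A list system of cost $T\ge1$ for $F$ assigns to each $z\in X$ a nonempty set $\mathcal C_z$ of sign functions on $X$, subject to two conditions.*

*(a) The matrix of $\mathcal C_z$, with column $z$ deleted, has $\gamma_2^2\le T$.*

*(b) For every row $f$, every $S\subseteq X$ and every integer $1\le k\le|S|$, there are sets $Z,E\subseteq S$ with $|Z|=k$ and $|E|\le k+T$ such that each list $\mathcal C_z$ with $z\in Z$ contains a function $g_z$ that agrees with $f$ on $S\setminus E$.*

**Corollary 9** *If $F$ has a list system of cost $T$, then for every $t$ there is a random kernel with which the SVM has expected error at most $C(T/t)^{1/4}$ for all rows and all distributions. In particular, $\operatorname{svm}(F)=O(T)$.*

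**Proof** Let $\varphi_z$ come from the factorization in (a), with $\varphi_z(z)=0$. Put $J=(N/T)^{1/4}$. We may assume $J\ge2$. Let $k=\lceil N/J\rceil$, and note that $T\le N/J$.

If $|S|<k$, the choice $v=0$ gives $\Lambda\le1/J$. Otherwise apply (b). For $z\in Z$ let $v_z$ be $1/k$ times the vector that represents $g_z$, and let all other $v_z$ be zero. Then $|H_v|\le1$ everywhere, and $H_v=f$ on $S\setminus(E\cup Z)$. Hence
$$\Lambda\le\frac{2(2k+T)}N+\frac{J^2T}k\le\frac{11}J .$$
Now apply Theorem 7. ■

## 5. Tight Bounds for Classes of Small VC Dimension

The constructions below gain twice. One example reduces the class to a polynomially shorter list, and the list has an embedding whose squared inverse margin is polynomially smaller than its length. The first gain is related to the way Moran et al. (2015) shrink a class by means of a few examples. In this section, constants may depend on $d$, $r$, $s$ and $\delta$.

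### 5.1 The Zarankiewicz Families

**Theorem 10** *Fix $s,r\ge2$. Every $F\in\mathcal Z(m,n,s,r)$ satisfies $\operatorname{svm}(F)=O(m^{1-2/r})$. If $s>(r-1)!$, then almost all $F\in\mathcal Z(n,n,s,r)$ satisfy*
$$\Omega\!\left(\frac{n^{1-2/r}}{\log^4n}\right)\le\operatorname{ker}(F)\le\operatorname{svm}(F)\le O(n^{1-2/r}),$$
$$\Omega\!\left(\frac{n^{1-1/r}}{\log^2n}\right)\le\dim(F)\le O(n^{1-1/r}).$$

**Proof** We begin with a decomposition that is valid for all $r\ge1$. By the bound on forbidden blocks, every nonempty submatrix of $F$ has a row with at most $2r$ positive entries or a column with at most $2s\,m^{1-1/r}$. Delete such rows and columns one at a time, and assign each positive entry to the row or column with which it is deleted. This writes the indicator matrix of the positive entries as the sum of a matrix with sparse rows and a matrix with sparse columns. Consequently,
$$\gamma_2(F)^2=O(m^{1-1/r}). \tag{8}$$

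Let $\mathcal C_z$ consist of the constant $-1$ and the rows whose entry at $z$ is positive and assigned to column $z$. Then $|\mathcal C_z|=O(m^{1-1/r})$. These rows share the positive column $z$, so the other columns contain no positive $s\times(r-1)$ block. Applying (8) with $r-1$ in place of $r$ gives
$$\gamma_2^2=O\big(m^{(1-1/r)(1-1/(r-1))}\big)=O(m^{1-2/r}).$$

To verify (b), fix $f$, $S$ and $k$. If $f\in\mathcal C_z$ for at least $k$ points $z\in S$, take $k$ of them with $g_z=f$ and $E=\emptyset$. Otherwise $f$ is positive on fewer than $k+2r$ points of $S$. Let $E$ be this set, and take any $k$ points with $g_z\equiv-1$. We have a list system of cost $O(m^{1-2/r})$, and Corollary 9 applies.

For $s>(r-1)!$, Alon et al. (1999) construct a matrix in $\mathcal Z(n,n,s,r)$ with $\Omega(n^{2-1/r})$ positive entries. Any subset of them may be made negative without leaving the family. Corollary 5 with $\delta=1/r$ gives both lower bounds, and (8) gives the upper bound on $\dim(F)$. ■

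The theorem covers the two cases for which Ben-David et al. (2002) found nearly tight dimension bounds. For $s=r=2$ the dimension is about $n^{1/2}$ and the sample complexity is constant. For $s=r=3$ the two quantities are about $n^{2/3}$ and $n^{1/3}$.

### 5.2 Arbitrary Classes of VC Dimension $d$

A general class need not be sparse. We obtain its lists from a spanning tree.

**Lemma 11** *Arrange the rows of $F$ in a rooted tree. Let $\mathcal C_z$ consist of the root and all rows that differ from their parent at $z$. These lists satisfy condition (b), with $|E|<k$.*

**Proof** Let $f=f_0,f_1,\dots,f_l$ be the path from $f$ to the root. Let $E_j$ be the set of points of $S$ on which $f_0,\dots,f_j$ do not all agree. If $|E_l|<k$, take $E=E_l$, any $k$ points, and $g_z=f_l$.

Otherwise choose $j$ with $|E_j|<k\le|E_{j+1}|$. Take $E=E_j$ and any $k$ points of $E_{j+1}$. For each of these points $z$ there is an $i\le j$ with $f_i(z)\ne f_{i+1}(z)$. The row $g_z=f_i$ lies in $\mathcal C_z$ and agrees with $f$ on $S\setminus E$. ■

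The following estimate is a standard consequence of the ordering and covering theorems.

**Lemma 12** *For $d\ge1$, every $F\in\mathcal V(m,n,d)$ satisfies*
$$\gamma_2(F)^2=O\big(m^{1-1/d}\log^3(2mn)\big)\qquad\text{and}\qquad\gamma_2(F)^2=O\big(n^{1-1/d}\log^3(2n)\big).$$

**Proof** Put $L=\log(2mn)$, and order the rows so that each column changes sign $O(m^{1-1/d}L)$ times. Each column is then a signed sum of the indicators of $O(m^{1-1/d}L^2)$ disjoint dyadic intervals. Each row lies in $O(L)$ dyadic intervals. Using one coordinate per interval gives the first bound.

For the second, choose $O(n)$ rows such that every row is within Hamming distance $n^{1-1/d}$ of one of them. Write $F$ as a matrix made of copies of these rows plus a remainder. Repeating rows does not change $\gamma_2$, so the first bound handles the first summand. The rows of the remainder have squared norm at most $4n^{1-1/d}$. ■

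We can now state the main result. Put
$$\delta_d=\frac{d^2+5d+2}{d^3+2d^2+3d}<\frac1d+\frac3{d^2}.$$

**Theorem 13** *Fix $d\ge2$. Every $F\in\mathcal V(m,n,d)$ satisfies*
$$\operatorname{svm}(F)=O\big(m^{(1-1/d)^2}\log^4(2mn)\big).$$
*For $d\ge3$, almost all $F\in\mathcal V(n,n,d)$ satisfy*
$$\operatorname{ker}(F)=\Omega\!\left(\frac{n^{1-2\delta_d}}{\log^4n}\right)\qquad\text{and}\qquad\dim(F)=\Omega\!\left(\frac{n^{1-\delta_d}}{\log^2n}\right).$$
*In particular, almost all of them satisfy*
$$n^{1-2/d-6/d^2}\le\operatorname{ker}(F)\le\operatorname{svm}(F)\le n^{1-2/d+1/d^2+o(1)} .$$

**Proof** Apply Lemma 11 to the path given by the ordering theorem. Each list is a subclass of $F$ with $O(m^{1-1/d}\log(2mn))$ members. By the first bound of Lemma 12, the cost is $O(m^{(1-1/d)^2}\log^4(2mn))$. Corollary 9 gives the upper bound.

For the lower bounds we recall the count of Alon et al. (2016). A shattered set of $d+1$ columns gives a configuration with one row for each subset of at least $d-1$ of these columns, positive on that subset. The configuration has $v=(d^2+5d+6)/2$ rows and columns in total, and $e=(d^3+2d^2+3d+2)/2$ required positive entries. Note that $\delta_d=(v-2)/(e-1)$.

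Make the entries of an $n\times n$ matrix positive independently with probability $p=n^{-\delta_d}/2$. The expected number of configurations is at most $n^vp^e\le n^2p/2$. After making one entry of each configuration negative, we obtain for some outcome a matrix with at least $n^2p/2$ positive entries and no configuration. Every subset of its positive entries defines a member of $\mathcal V(n,n,d)$. Since $\delta_d<1/2$ for $d\ge3$, Corollary 5 applies. ■

For every $d\ge3$ we have $1-2\delta_d>0$ and $(1-1/d)^2<1-\delta_d$. So for each such $d$, a typical class needs polynomially many examples, but polynomially fewer than any dimension or margin bound requires.

Ben-David et al. also asked what happens when the number of concepts approaches the maximum allowed by Sauer's lemma. Call a class *connected* if any two concepts are joined by a sequence of concepts in which neighbors differ at one instance. Maximum classes, those that meet Sauer's bound, are connected (Kuzmin and Warmuth, 2007).

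**Theorem 14** *Every connected class of VC dimension at most $d$ over $n$ instances, where $d\ge2$, satisfies*
$$\operatorname{svm}(F)=O\big(n^{1-1/(d-1)}\log^3(2n)\big).$$
*For $d=3$ this is tight up to logarithmic factors, even for arbitrary kernel machines.*

**Proof** Apply Lemma 11 to a spanning tree whose edges change one instance each. If the members of $\mathcal C_z$ other than the root shatter a set $Y$ with $z\notin Y$, then together with their parents they shatter $Y\cup\{z\}$. They thus have VC dimension at most $d-1$ on $X\setminus\{z\}$. The root adds at most 1 to $\gamma_2$. The second bound of Lemma 12 and Corollary 9 give the upper bound.

For tightness let $X=\mathbb F_q^2$, with $q$ a large prime. Choose a subset of the graph of each polynomial of degree at most two. This gives $2^{q^4}$ matrices of size $q^3\times q^2$. By Theorem 4, one of them has $\operatorname{ker}(F)=\Omega(q/\log^4q)$. Order each of its sets and add all initial segments, including the empty one. The enlarged class is connected and no easier to learn.

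It remains to check its VC dimension. Four shattered points would lie on one graph. Any concept that contains three of them comes from that same graph. These concepts are nested, so they cannot cut out two different triples. ■

For $d=2$ the bound is $O(\log^3n)$. By contrast, Alon et al. (2016) give maximum classes of VC dimension two whose exact embeddings need dimension $\Omega(\sqrt n/\log n)$.

### 5.3 Random Classes and a Fixed Kernel

For random classes, the optimal exponent does not require a random kernel.

**Theorem 15** *Fix $0<\delta<1/2$. Let the entries of an $n\times n$ matrix $F$ be positive independently with probability $p=n^{-\delta}$. With probability tending to 1, the following hold.*

1. *The VC dimension is $O(1/\delta)$, and $\dim(F)=n^{1-\delta}$ up to logarithmic factors.*
2. *$\operatorname{ker}(F)=\Omega(n^{1-2\delta}/\log^4n)$.*
3. *There is a single kernel with which the SVM learns $F$ from $O(n^{1-2\delta}\log^2n)$ examples.*

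**Proof** For an integer $r>2/\delta$, the expected number of positive $r\times r$ blocks tends to zero. A matrix with no such block has VC dimension less than $2r$. With high probability each row has between $np/2$ and $2np$ positive entries, so $\gamma_2(F)^2=O(np)$. Each matrix with this property has probability at most $2^{-n^2p/2}$. Theorem 4 therefore gives the lower bounds in the first two statements.

For the third, put $\varepsilon=1/300$, $\lambda=np^2$ and $N=\lceil C_0\lambda\ln^2n\rceil$, with $C_0$ large. Index the rows by $g$, and let $Y_{gx}$ be the indicator of a positive entry minus $p$. Define
$$Q_g(a)=\sum_{x\ne x'}a_xa_{x'}Y_{gx}Y_{gx'} .$$
We claim that, with high probability, every row $f$ and every vector $a$ with at most $N$ nonzero coordinates satisfy
$$\sum_{g\ne f}Q_g(a)\ge-\varepsilon N\|a\|_2^2. \tag{9}$$

Assume (9) for now. Take any order on $X$, and put
$$B(z,x)=\eta\Big(1+\sum_gY_{gz}Y_{gx}\Big),\qquad\eta=\frac1{\varepsilon N+2}.$$
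Run (1) on a set $S$ with $|S|\le N$, and let $a$ be zero outside $S$. Summing the identity $a_x^2=a_x(f(x)-P(x))$ and using (9), we obtain
$$\|a\|_2^2\le2\|a\|_1-\frac\eta2\Big[\Big(\sum_xa_x\Big)^2+\langle Y_f,a\rangle^2\Big]+\frac12\|a\|_2^2 .$$
Since $\|a\|_1=\langle f,a\rangle=2\langle Y_f,a\rangle+(2p-1)\sum_xa_x$, the bracket is at least $\|a\|_1^2/5$. Maximizing over $\|a\|_1$ gives $\|a\|_2^2\le20/\eta$. Each mistake has $|a_x|\ge1$, so $M(f,S,b)\le20/\eta$. The rule is deterministic, and so is the kernel that Lemma 6 builds from it. The expected error is at most $60(\varepsilon+2/N)$, which is below $1/4$ for large $n$.

It remains to prove (9). We may assume $\|a\|_2=1$. Put $\kappa=30\varepsilon^{-1}\ln n$, so that $\kappa p\le1$ for large $n$. By Bernstein's inequality, with high probability all coefficients of the quadratic forms in (9) are $O(\sqrt{\lambda\ln n})$. The coordinates with $\kappa a_x^2>1$ have $\ell_1$-norm at most $\sqrt\kappa$. Setting them to zero changes the form by $O(\sqrt{\lambda\kappa N\ln n})$, which is at most $\varepsilon N/3$ if $C_0$ is large. Rounding the other coordinates toward zero, to multiples of $n^{-4}$, changes it by $o(1)$. We are left with at most $n^{6N}$ vectors, each with $\|a\|_2\le1$ and $\kappa a_x^2\le1$ for all $x$.

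Fix one of them and a row $g$. Put $W=\sum_xa_x^2Y_{gx}^2$. Since $\mathbb E\,Q_g=0$ and $-Q_g\le W$,
$$\mathbb E\,e^{-\kappa Q_g}\le1+\tfrac12\kappa^2\,\mathbb E\big[Q_g^2e^{\kappa W}\big].$$
We have $\mathbb E\,e^{\kappa W}\le e^{2\kappa p}\le e^2$. Under the probability measure with density proportional to $e^{\kappa W}$, the variables $Y_{gx}$ remain independent. Each has variance at most $3p$ and mean between $0$ and $2p\kappa a_x^2$. So the variances of the variables $a_xY_{gx}$ sum to at most $3p$, and the absolute values of their means sum to at most $2p\sqrt\kappa\le2\sqrt p$. Expanding $Q_g$ around these means shows that its second moment under this measure is $O(p^2)$. Thus $\mathbb E\,e^{-\kappa Q_g}\le e^{C\kappa^2p^2}$.

The rows are independent, so
$$\Pr\Big[\sum_{g\ne f}Q_g(a)<-\varepsilon N/3\Big]\le\exp\big(C\kappa^2\lambda-10N\ln n\big)\le n^{-9N}.$$
A union bound over $a$ and $f$ proves (9). ■

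## 6. Conclusions and Open Problems

Ben-David et al. (2002) were right to expect that embedding a typical class of small VC dimension causes over-fitting, whatever generalization bound one uses. Dimension and margin do not measure its extent correctly, however. Where they ask for $n^{1-\delta}$ examples, the number needed is $n^{1-2\delta}$. We proved this up to logarithmic factors for random classes and for the Zarankiewicz families of known density, and up to $O(1/d^2)$ in the exponent for VC dimension $d$. To the same accuracy, no kernel method improves on the hard-margin SVM for these classes.

Three questions remain open.

First, Theorems 10 and 14 suggest that the exponent $(1-1/d)^2$ in Theorem 13 might be replaced by $1-2/d$. The first case is whether every class of VC dimension two can be learned from polylogarithmically many examples.

Second, our general upper bounds use a random kernel. We do not know whether a fixed kernel always suffices, as it does in Theorem 15.

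Third, Lemma 6 relies on kernels whose diagonal entries differ by many orders of magnitude. It would be interesting to know how much of the advantage over margin bounds survives when the condition number is polynomially bounded.
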